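\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof That SuccessiveDicut Finds\\ the Schulze Winner Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The procedure SuccessiveDicut alternately deletes all weakest arcs of a pairwise comparison network and restricts the network to its maximal strongly connected components. The main theorem of \citet{FGN2026} states that its output is the Schulze winner set. We give a short proof based on one observation: as long as the last vertex of a path remains, the path can be broken only in the round whose threshold equals its strength. Both inclusions follow at once. The proof uses neither majority margins, nor winner sets of subnetworks, nor the transitivity of the Schulze relation. It applies to every finite directed graph with positive arc weights, ties included.
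\end{abstract}

\section{Introduction}\label{sec:intro}

A society that compares three or more alternatives by majority vote may find that its verdicts form a cycle. A voting rule based on pairwise comparisons must then decide which verdicts to overrule. One answer, which goes back to \citet{Condorcet1785}, is to give up the least supported verdicts first. Another is the \textit{Schulze rule} \citep{Schulze2003,Schulze2011}. It values a chain of comparisons by its weakest link, and elects an alternative if every chain leading to it can be answered by a return chain that is at least as strong.

\citet{FGN2026} connect the two answers through a procedure they call \textit{SuccessiveDicut}. Each round deletes the weakest remaining comparisons and then keeps only the Schwartz set \citep{Schwartz1972} of the resulting graph. Their main theorem says that the alternatives left at the end are exactly the Schulze winners.

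This note gives a simpler proof of that theorem. The point to be dealt with is that the Schulze rule refers to all paths of the original network, whereas the procedure throws vertices away, and possibly very strong arcs with them. We deal with it by fixing one path and asking when it is first broken. Passing to the Schwartz set never breaks a path whose last vertex is kept. Such a path therefore lasts until its own weakest arc is the weakest arc of the whole current graph. Just before that deletion there is a return path that is at least as strong, which shows that survivors are winners. Just after it every remaining arc is strictly stronger, which shows that discarded alternatives are losers.

Section~\ref{sec:schulze} fixes the notation. Section~\ref{sec:SD} recalls the procedure and proves the theorem for arbitrary positive arc weights. Section~\ref{sec:discussion} compares the argument with the earlier ones. The appendix records standard graph terminology.

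\subsection*{Related literature}

The equivalence itself is not new, and our contribution is only its proof. The description of the Schulze rule by repeated formation of Schwartz sets has long circulated as the Schwartz set heuristic, or (cloneproof) Schwartz sequential dropping; see \citet{Schulze2003}. We claim no priority over informal discussions of it.

We know of two written proofs. One is that of \citet[Lemma~1 and Theorem~1]{FGN2026}. The other is earlier: \citet[Algorithm~2 and Theorem~5.3]{SVX2021} run essentially the same procedure on the complete graph of majority margins, and use it to find all winners among $m$ alternatives in expected ${\rm O}(m^2\log^4m)$ time. Both papers use the fact that no remaining path enters a maximal component, and so do we. The idea that a discarded alternative is beaten from a component above its own is that of Lemma~1 of \citet{FGN2026}. What we add is Lemma~\ref{lem:broken} below, a statement about a single path that yields both inclusions directly in the original network. No result of either paper is used.

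A different algorithm, due to \citet{AEH2026}, finds one winner from the majority margins in expected ${\rm O}(m^2\log m)$ time. Its analysis rests on the transitivity of the Schulze relation \citep[Section~4.1]{Schulze2011}.

\section{The Schulze rule}\label{sec:schulze}

Let $X$ be a finite nonempty set of alternatives. A \emph{network} $\mathcal{N}=(G,w)$ consists of a directed graph $G=(X,A)$ and a weight function $w:A\to\mathbb{R}_{>0}$.

The case of interest comes from $n\ge1$ voters with linear orders on $X$. Write $\gamma(x,y)$ for the number of voters who rank $x$ above $y$, and let $G_\gamma$ have an arc $(x,y)$ whenever $\gamma(x,y)>0$. Then $(G_\gamma,\gamma)$ is the \emph{pairwise comparison network} of the profile.

Throughout, paths are directed and have distinct ends. The \emph{strength} $w(\pi)$ of a path $\pi$ is the least weight of its arcs. For distinct $x,y\in X$, put
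\[
\tau(x,y)=\max\{w(\pi)\mid \pi\text{ is a path from $x$ to $y$ in $G$}\},
\]
with $\tau(x,y)=0$ if there is no such path. The function $\tau$ always refers to the original graph $G$. The \emph{Schulze winner set} is
\[
F^{Schulze}(\mathcal{N})=\{x\in X\mid \tau(x,y)\ge\tau(y,x)\text{ for all }y\in X\setminus\{x\}\}.
\]

\section{The algorithm: \textit{SuccessiveDicut}}\label{sec:SD}

A strongly connected component of a graph is \emph{maximal} if no arc enters it from outside. To \emph{prune} a graph is to replace it by the disjoint union of its maximal components. With this terminology, the procedure of \citet{FGN2026} reads as follows.\footnote{Their Step~1 takes \emph{the} maximal component of $G_\gamma$. This is the same operation: any two vertices of $G_\gamma$ are joined by an arc, so $G_\gamma$ has only one maximal component.}

\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\hline
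{\sf Procedure} {\bf SuccessiveDicut}$(\mathcal{N})$\\
\hline
{\bf Input}: A network $\mathcal{N}=(G,w)$. The current graph $H$ is initially $G$.\\
{\bf Step 1}: Prune $H$.\\
{\bf Step 2}: While $H$ has an arc, perform the following round.\\
\hspace*{1.5em}{\bf Step 2a}: Let $w^*$ be the least weight of an arc of $H$.\\
\hspace*{3em}Delete from $H$ all arcs of weight $w^*$.\\
\hspace*{1.5em}{\bf Step 2b}: Prune $H$.\\
{\bf Step 3}: Return the vertex set of $H$, denoted by $F^{SD}(\mathcal{N})$.\\
\hline
\end{tabular}
\end{center}

Every round removes an arc, so the procedure stops.

\begin{example}
Let $X=\{a,b,c,d\}$, with the following arcs and weights.
\[
\begin{array}{c|cccccc}
\text{arc}&(d,a)&(d,b)&(b,c)&(c,a)&(a,b)&(c,d)\\ \hline
\text{weight}&1&2&3&4&5&6
\end{array}
\]
The first round deletes $(d,a)$ and discards no vertex. The second deletes $(d,b)$ and discards $d$. The third deletes $(b,c)$ and discards $a$ and $b$, leaving $c$. The paths $d\to a\to b\to c$, $d\to b\to c$ and $a\to b\to c$, which end at the survivor, are broken when $w^*$ equals their respective strengths $1$, $2$ and $3$. By contrast, the path $c\to d$ has strength $6$ but is lost already when $w^*=2$, together with its last vertex.
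\end{example}

\subsection{Equivalence with the Schulze rule}

Theorem~1 of \citet{FGN2026} is the case $\mathcal{N}=(G_\gamma,\gamma)$ of the following statement.

\begin{theorem}\label{thm:main}
For every finite network $\mathcal{N}=(G,w)$ with positive arc weights,
\[
F^{SD}(\mathcal{N})=F^{Schulze}(\mathcal{N}).
\]
\end{theorem}

Each part of the next lemma gives one inclusion.

\begin{lemma}\label{lem:broken}
Let $\pi$ be a path from $u$ to $v$ in $G$, and let $H$ be the current graph before or after any step. If $H$ contains $v$ but not all of $\pi$, then
\begin{enumerate}
\item[(a)] $w(\pi)\le\tau(v,u)$, and
\item[(b)] $w(\pi)<w(e)$ for every arc $e$ of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the step that first broke $\pi$. It kept $v$, so it was not a pruning: a path that ends in a maximal component lies entirely in that component, since no arc enters it. The step was therefore an execution of {\bf Step~2a}. It deleted an arc of $\pi$ of the least weight $w^*$ then present, so $w(\pi)=w^*$.

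Just before this step, the current graph contained $\pi$ and, having just been pruned, was a disjoint union of strongly connected graphs. Hence it also contained a path from $v$ to $u$, of strength at least $w^*$. This proves (a). All arcs left after the step have weight greater than $w^*$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x\in F^{SD}(\mathcal{N})$ and $y\in X\setminus\{x\}$. The final graph contains $x$ and has no arcs. By Lemma~\ref{lem:broken}(a), every path from $y$ to $x$ in $G$ has strength at most $\tau(x,y)$. Thus $\tau(y,x)\le\tau(x,y)$, and $x\in F^{Schulze}(\mathcal{N})$.

Now let $x\in X\setminus F^{SD}(\mathcal{N})$, and let $H$ be the current graph just before the pruning that discards $x$. Some arc of $H$ enters the component of $x$ from a vertex $y$ outside it. So $H$ contains a path $\rho$ from $y$ to $x$, but no path from $x$ to $y$. By Lemma~\ref{lem:broken}(b), every path from $x$ to $y$ in $G$ has strength less than $w(\rho)$. As $w(\rho)>0$, we obtain $\tau(x,y)<w(\rho)\le\tau(y,x)$, and $x\notin F^{Schulze}(\mathcal{N})$.
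\end{proof}

\subsection{Relation to the Schwartz set}

The \emph{Schwartz set} ${\rm Schw}(H)$ of a graph $H$ consists of the vertices $x$ that reach every vertex from which $x$ can be reached. Suppose that the procedure runs for $k$ rounds. Let $H^{(0)}=G$, let $H^{(\ell)}$ be the current graph after the $\ell$th execution of {\bf Step~2a}, and let $U^{(\ell)}$ be the set of vertices kept when $H^{(\ell)}$ is pruned. We recover Corollary~1 of \citet{FGN2026}, along with the known existence of a Schulze winner, which was not assumed above.

\begin{corollary}
For every finite network $\mathcal{N}$ with positive arc weights,
\begin{enumerate}
\item[(i)] $U^{(\ell)}={\rm Schw}(H^{(\ell)})$ for $\ell=0,1,\ldots,k$, and
\item[(ii)] $U^{(0)}\supseteq U^{(1)}\supseteq\cdots\supseteq U^{(k)}=F^{Schulze}(\mathcal{N})\neq\emptyset$.
\end{enumerate}
\end{corollary}

\begin{proof}
A vertex is in the Schwartz set exactly when it can be reached only from its own component, that is, when no arc enters that component. This gives (i). A finite nonempty graph has a maximal component, so pruning never removes all vertices. Together with Theorem~\ref{thm:main}, this gives (ii).
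\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the earlier proofs}

The proof of \citet{FGN2026} works with two networks, weighted by pairwise records and by majority margins. It needs a separate proposition, proved in four cases, that they have the same Schulze winners. Its elimination lemma distinguishes thresholds below, equal to and above $n/2$, and a further argument with cuts compares the survivors with one another. None of these steps occurs here. In particular, Lemma~\ref{lem:broken}(a) compares a survivor with every rival in the same way, whether or not the rival has been discarded.

The analysis of \citet{SVX2021} follows, from round to round, the Schulze winners of the subgraphs induced by the retained components. When a component splits, it must relate the winners of the parts to those of the whole. For this it shows that strongest paths between vertices of a part need not leave that part, and it treats rivals inside and outside the part separately. The proof above has a single strength function $\tau$ and maintains no invariant about winner sets. For each path it inspects just one step of the procedure.

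\subsection{The role of the assumptions}

The identity $\gamma(x,y)+\gamma(y,x)=n$ plays no part in the proof. Theorem~\ref{thm:main} therefore applies equally to the network of positive majority margins, and to networks obtained from ballots with indifferences or omissions.

It does matter that {\bf Step~2a} deletes all weakest arcs together. On a directed triangle with equal weights all three vertices are Schulze winners, but deleting one arc and pruning leaves only one of them. Simultaneous deletion is used only for the strict inequality in Lemma~\ref{lem:broken}(b). If each round deletes an arbitrary nonempty set of weakest arcs, part (a) holds with the same proof, and the output is still a nonempty set of Schulze winners. Compare the single-winner Algorithm~1 of \citet{SVX2021}, which deletes one arc at a time.

\begin{center}
\Large{\bf Appendix}
\end{center}
\appendix

\section{Terminology from graph theory}\label{appendix:graph}

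A vertex $u$ \emph{reaches} a vertex $v$ if $u=v$ or there is a path from $u$ to $v$. Mutual reachability is an equivalence relation, and the subgraphs induced by its classes are the \emph{strongly connected components}, or simply components. A graph with one component is \emph{strongly connected}.

Placing one component above another when its vertices reach those of the other defines a partial order. A component has another one above it exactly when some arc enters it from outside. Hence the maximal components of Section~\ref{sec:SD} are the maximal elements of this order, which is how \citet{FGN2026} define them. In particular, every finite nonempty graph has at least one.

\end{document}
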